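# The Lasso Dominates the Dantzig Selector for Every Signal Distribution, with Dual-Corrected Inference for Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Dantzig selector in longitudinal linear models where the number of covariates is proportional to the number of observations and no sparsity is assumed. For matrix-normal designs with any cluster size and a general working covariance, we construct a de-sparsified estimator whose coordinates are asymptotically normal. It uses the dual solution of the linear program, and no rescaling of the usual correction can take its place. We then ask whether the Dantzig selector is an efficient starting point. For isotropic designs it never is. For every non-zero signal distribution, positive noise level and sampling ratio, one Lasso has strictly smaller asymptotic error than the Dantzig selector at every fixed tuning parameter, and gives strictly shorter confidence intervals.

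## 1 Introduction

Huey (2025) builds confidence intervals for longitudinal regression by de-sparsifying the Dantzig selector of Candès and Tao (2007). The normality and efficiency theorems there take the cluster size to be fixed and the sparsity to be $o(\sqrt n/\log p)$. Under that condition the initial estimator leaves no trace in the limit. When a positive fraction of the coefficients is non-zero it does, and two questions arise. Can the Dantzig selector still be de-sparsified? And is it a good estimator to start from?

The second question is as old as the method. Efron, Hastie and Tibshirani (2007) simulated independent Gaussian designs with sparse and dense signals. They found the Lasso at least as accurate in each case. We answer the first question constructively, and prove that their finding holds for every signal distribution in the proportional limit.

### 1.1 Related Work

Neykov et al. (2018) de-sparsify Dantzig-type solutions of general estimating equations. Xia and Shojaie (2022) and Huey (2025) treat clustered data. All work below the square-root sparsity threshold, which cannot be crossed in general when the covariate distribution is unknown (Cai and Guo, 2017).

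For Gaussian designs the Lasso is understood at proportional sparsity. Bayati and Montanari (2012) found its exact risk, and a degrees-of-freedom adjustment makes its de-sparsified version normal (Miolane and Montanari, 2021; Bellec and Zhang, 2023; Celentano, Montanari and Wei, 2023). These analyses use the fact that the Lasso minimizes a loss. Gaussian min-max theorems, including a recent matrix version (arXiv:2612.44434), place the Gaussian matrix once between a minimizing and a maximizing variable. The Lagrangian of the Dantzig selector contains it twice.

Bickel, Ritov and Tsybakov (2009) give error bounds of the same order for the two estimators. Meinshausen, Rocha and Yu (2007) give a condition under which they coincide, and Dicker and Lin (2013) treat fixed $p$. None of these ranks the two risks signal by signal.

Our proof uses the Kac–Rice formula, lifted to include the residuals as in Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025), who study smooth losses. The use of subgradients as coordinates follows Zhou (2014). Bounding a coefficient of a polynomial by the polynomial's values is familiar from the capacity method of Gurvits (2008).

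### 1.2 Notation

$\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. $X_A$ consists of the columns of $X$ indexed by $A$. Soft thresholding is $\eta(x;\alpha)=\operatorname{sgn}(x)(|x|-\alpha)_+$, and $\operatorname{clip}(x;\alpha)=x-\eta(x;\alpha)$. The $m$th elementary symmetric polynomial is $\mathsf e_m$, the standard normal distribution function is $\Phi$, and $\le_{st}$ is stochastic order. Constants $c,C>0$ do not depend on the sample size and may change between lines.

### 1.3 Contribution

1. We give a de-sparsified Dantzig selector that is valid without sparsity, for correlated covariates and for fixed or growing clusters (Theorem 2.1).
2. We show that the usual correction fails in this regime, whatever degrees-of-freedom factor multiplies it (Proposition 2.2).
3. We prove that under isotropic designs the Lasso strictly dominates the Dantzig selector for every signal distribution (Theorem 3.1).

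## 2 Set-Up

### 2.1 Data and Model

There are $n$ clusters of size $K$, and $N=nK$. The model is
$$\mathbf Y_i=\mathbf X_i\beta+\varepsilon_i,\qquad \mathbf X_i=N^{-1/2}R^{1/2}\mathbf G_i\Sigma^{1/2},$$
where the $\mathbf G_i$ are independent $K\times p$ standard Gaussian matrices. Thus $R$ is the covariance of the covariates over time and $\Sigma$ is their covariance across variables. The simulations in Huey (2025) use a design of this form. The factor $N^{-1/2}$ makes standard errors of order one.

Let $W$ be the inverse of a non-random working covariance, and write $R^{1/2}WR^{1/2}=O\operatorname{diag}(\omega_1,\dots,\omega_K)O^T$ with $O$ orthogonal. Multiplying each cluster by $O^TR^{-1/2}$ and stacking gives
$$Y=X\beta+e,\qquad \sum_i\mathbf X_i^TW(\mathbf Y_i-\mathbf X_ib)=X^T\Omega(Y-Xb).$$
Here $X$ has independent $N(0,\Sigma/N)$ rows, and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$ repeats the $K$ weights $n$ times. We write $\langle\cdot\rangle$ for an average over the weights.

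### 2.2 Method of Inference

#### 2.2.1 The Linear Program and Its Dual

The Dantzig selector is
$$\hat\beta=\arg\min_b\|b\|_1\quad\text{subject to}\quad\|X^T\Omega(Y-Xb)\|_\infty\le\lambda .$$
Let $\hat u$ be the dual solution, and put
$$r=\Omega(Y-X\hat\beta),\qquad q=\Omega X\hat u,\qquad w=X^Tr,\qquad z=X^Tq .$$
The optimality conditions are
$$w\in\lambda\,\partial\|\hat u\|_1,\qquad z\in\partial\|\hat\beta\|_1. \tag{2.1}$$
We take a basic optimal pair, as returned by the simplex method. It comes with sets $A\supseteq\operatorname{supp}\hat\beta$ and $B\supseteq\operatorname{supp}\hat u$ of a common size $k\le N$. These satisfy $|z_j|=1$ on $A$ and $|w_j|=\lambda$ on $B$, and $G=X_B^T\Omega X_A$ is invertible.

| Symbol | Definition | Dimension |
|---|---|---|
| $H,\ S$ | $[\beta-\hat\beta,\ \hat u]$, $\ [w,z]$ | $p\times2$ |
| $U,\ E,\ F$ | $[r,q]$, $\ [e,0]$, $\ XH=\Omega^{-1}U-E$ | $N\times2$ |
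| $Q,\ T$ | $H^T\Sigma H/N$, $\ U^TU/N$ | $2\times2$ |
| $\Gamma$ | $U^TF/N=S^TH/N$ | $2\times2$ |

#### 2.2.2 De-sparsifying with the Dual

We treat $\Sigma$ and $R$ as known, so $T$ and $Q_{22}$ are observed. The estimator needs three scalars, $\hat\theta$, $\hat D$ and $\hat d$.

*Step 1.* Let $\rho_1,\dots,\rho_k\in[0,1]$ be the singular values of $\Sigma_{AA}^{-1/2}\Sigma_{AB}\Sigma_{BB}^{-1/2}$. Put
$$L_{t,m}=\sum_{I\subseteq[N],\,|I|=t}\ \mathsf e_m(\omega_{I^c})^2\prod_{i\in I}\omega_i^2 .$$
Let $\hat t\in\{0,\dots,k\}$ maximize $t!^2(k-t)!^2\,\mathsf e_{k-t}(\rho^2)L_{t,k-t}$. The factors are coefficients of explicit products (see B.2), so this takes polynomial time. Set $\nu_1=(k-\hat t+1)/N$ and $\nu_2=(\hat t+1)/N$.

*Step 2.* With $D_\omega=(1+\omega\hat\chi)^2+\omega^2\hat\pi$, let $\hat\chi,\hat\pi>0$ solve
$$\nu_1=\langle\omega\hat\chi(1+\omega\hat\chi)/D_\omega\rangle,\qquad\nu_2=\langle\omega^2\hat\pi/D_\omega\rangle. \tag{2.2}$$
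Set $\hat\theta=\langle\omega(1+\omega\hat\chi)/D_\omega\rangle$ and $\hat D=\hat\theta^2+\hat\pi\langle\omega^2/D_\omega\rangle^2$. When $W=R^{-1}$, these are $\hat\theta=1-(k+2)/N$ and $\hat D=\hat\theta^2/(1-\nu_2)$.

*Step 3.* From held-out clusters $(X',Y')$ with $N'$ rows, compute $\hat Q_{12}=(X'\hat u)^T(Y'-X'\hat\beta)/N'$. Let $\hat d$ be the positive root of
$$Q_{22}\hat d-T_{11}\nu_2/\hat d=\hat\theta\hat Q_{12}-T_{12}\hat\chi-\lambda\|\hat u\|_1/N. \tag{2.3}$$

The adjusted residual, the estimator and its scale are
$$\tilde r=\frac{\hat\theta r+\hat d\,q}{\hat D},\qquad\hat\beta^{\,d}=\hat\beta+\Sigma^{-1}X^T\tilde r,\qquad\hat\tau^2=\frac{\|\tilde r\|^2}{N}. \tag{2.4}$$
The new ingredient is the dual fit $q$. The proof shows that all steps are well defined with probability tending to one.

### 2.3 Main Theoretical Results

**Assumption 1 (A1).** $N\to\infty$, $N/p\to\delta\in(0,\infty)$ and $\|\beta\|^2\le MN$. The parameter $\lambda>0$ is fixed.

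**Assumption 2 (A2).** The eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/M,M]$.

**Assumption 3 (A3).** The errors are independent of the covariates, and $1/M\le\|e\|^2/N\le M$ with probability tending to one. The held-out clusters satisfy $N'\to\infty$ and $\|e'\|^2=O_p(N')$.

**Assumption 4 (A4).** For some $c>0$, with probability tending to one, $\min_{\ell\in\mathbb R}\|Y-X(\hat\beta+\ell\hat u)\|^2\ge cN$.

**Remark 1 (Discussion of Assumptions).** A1 bounds the signal-to-noise ratio and allows every coefficient to be non-zero. Nothing restricts $K$, and the errors enter only through their norm. The held-out fraction may vanish. A4 says that the fit does not interpolate, which can be checked from the data. By Lemma A.1 it holds automatically if $\delta>1$, if $\lambda$ exceeds a constant $\lambda_0(M,\delta)$, or in the setting of Section 3.

**Theorem 2.1.** *Assume A1–A4, and let $\hat Z_j=(\hat\beta^{\,d}_j-\beta_j)/\{\hat\tau(\Sigma^{-1})_{jj}^{1/2}\}$. For any non-random sets $J\subseteq[p]$ with $\liminf|J|/p>0$,*
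$$\sup_x\Big|\frac1{|J|}\sum_{j\in J}\mathbf 1\{\hat Z_j\le x\}-\Phi(x)\Big|\to0\quad\text{in probability}.$$
*Moreover $p^{-1}\sum_j\sup_x|\mathbb P(\hat Z_j\le x)-\Phi(x)|\to0$.*

*Proof.* See Appendix A.1.

Thus the intervals have asymptotically nominal coverage for all but $o(p)$ coordinates. The usual correction does not produce normal limits.

**Proposition 2.2.** *Assume A1–A4 and $\Sigma=I$. Suppose $J=\{j:\beta_j=0\}$ satisfies $\liminf|J|/p>0$. Then for some $c>0$, with probability tending to one, at least $c|J|$ indices in $J$ have $\hat\beta_j=0$ and $w_j=\lambda$. Hence for any data-dependent scalar $\hat\kappa$, the empirical law of $\{\hat\beta_j+\hat\kappa w_j\}_{j\in J}$ has an atom of mass at least $c$.*

*Proof.* See Appendix A.2.

**Remark 2 (The Projected Estimating Equation).** With $\Sigma=I$, the true projection vector and the same $W$ in both stages, the estimator of Huey (2025) is $\hat\beta_j+w_j/(X_j^T\Omega X_j)$. The denominators are uniformly close to $\langle\omega\rangle$, so it fails in the same way in this regime. The atom consists of variables that have maximal correlation with the residual and are not selected. Efron et al. (2007) noticed such a variable in the diabetes data.

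## 3 Efficiency in High-Dimensional Models

**Assumption 5 (A5).** $\Sigma=I$ and $W=R^{-1}$, and $\|e\|^2/N\to\sigma^2>0$ in probability. The empirical law of the $\beta_j$ converges, weakly and in second moment, to the law of a variable $\bar\beta$ with $\mathbb P(\bar\beta\ne0)>0$.

This includes ordinary regression with an independent Gaussian design. It also includes working independence with serially independent covariates and arbitrarily correlated errors.

### 3.1 The Lasso Benchmark

Let $\hat\beta^L(\lambda)$ minimize $\frac12\|Y-Xb\|^2+\lambda\|b\|_1$. With $Z\sim N(0,1)$ independent of $\bar\beta$, put
$$\mathcal R(\tau,s)=\tau^{-2}\,\mathbb E\{\eta(\bar\beta+\tau Z;s\tau)-\bar\beta\}^2,\qquad\mathcal R(\tau)=\inf_{s\ge0}\mathcal R(\tau,s).$$
We use the following known facts (Bayati and Montanari, 2012, Proposition 1.3 and Corollaries 1.6–1.7; Miolane and Montanari, 2021). For each $\lambda>0$, exactly one pair $s,\tau>0$ satisfies
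$$\frac{\sigma^2}{\tau^2}+\frac{\mathcal R(\tau,s)}\delta=1,\qquad\lambda=s\tau\Big\{1-\frac{\mathbb P(|\bar\beta+\tau Z|>s\tau)}\delta\Big\}. \tag{3.1}$$
In probability,
$$\|\hat\beta^L-\beta\|^2/N\to\tau^2-\sigma^2,\qquad\|Y-X\hat\beta^L\|/\sqrt N\to\lambda/s. \tag{3.2}$$
The de-sparsified Lasso with the degrees-of-freedom adjustment has limiting error law $N(0,\tau^2)$. These results apply to our errors because, by rotation invariance of $X$, only $\|e\|$ matters.

The function $\sigma^2/\tau^2+\mathcal R(\tau)/\delta$ is continuous, tends to $\infty$ at $0$, and tends to $0$ at $\infty$. Let $\tau_*$ be the smallest point where it equals one.

### 3.2 Strict Domination

**Theorem 3.1.** *Assume A1–A3 and A5.*

*(a) There is $\lambda_*>0$ such that $\|\hat\beta^L(\lambda_*)-\beta\|^2/N\to\tau_*^2-\sigma^2$ in probability.*

*(b) For any $0<\lambda_1\le\lambda_2<\infty$ there is $\epsilon_0>0$ such that, for any non-random grids $\Lambda_N\subset[\lambda_1,\lambda_2]$ of polynomial size,*
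$$\mathbb P\Big(\min_{\lambda\in\Lambda_N}\frac{\|\hat\beta(\lambda)-\beta\|^2}N\ \ge\ \frac{\|\hat\beta^L(\lambda_*)-\beta\|^2}N+\epsilon_0\Big)\to1 .$$

*(c) For each $\lambda>0$, $\hat\tau^2=\sigma^2+\|\hat\beta-\beta\|^2/N+o_p(1)$. Hence the intervals from (2.4) are asymptotically strictly longer than those of the de-sparsified Lasso at $\lambda_*$.*

*Proof.* See Appendix A.3.

**Remark 3 (Scope and Tuning).** The signal may be sparse or dense, and $p$ may exceed $N$. The minimum in (b) covers cross-validation over the grid, and even tuning by an oracle that knows $\beta$.

**Remark 4 (Mechanism).** In the limit, the Dantzig selector soft-thresholds a Gaussian observation at random thresholds driven by the dual variable. The thresholds can be correlated with the noise, and such correlation can improve a denoiser. However, the same correlation forces the error to have a component along $\hat u$. Lemma A.4 shows that the gain never covers this cost.

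## 4 Discussion

At proportional sparsity the Dantzig selector still supports normal inference, provided its dual solution is kept. In the isotropic model it is never the efficient choice.

The results have several limits. They concern linear models with Gaussian covariates and $p\asymp N$, so they complement the very sparse theory and do not contain it. Theorem 2.1 needs known $\Sigma$ and $R$, and we have verified A4 only in the three cases of Remark 1. Theorem 3.1 makes no claim for general $\Sigma$ or $W$, or for estimators that combine $\hat\beta$ and $\hat u$ in other ways. Binary outcomes remain open.

## References

- Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
- Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58. Numbering follows arXiv:1008.2581.
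- Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51.
- Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.
- Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.
- *A convex Gaussian min-max theorem for matrix variables.* arXiv:2612.44434.
- Dicker, L. and Lin, X. (2013). Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Canad. J. Statist.* 41.
- Efron, B., Hastie, T. and Tibshirani, R. (2007). Discussion of "The Dantzig selector". *Ann. Statist.* 35, 2358–2364.
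- Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. *Electron. J. Combin.* 15.
- Huey, N. W. (2025). High-dimensional longitudinal inference via a de-sparsified Dantzig-selector. arXiv:2508.07498.
- Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Proc. MSML*.
- Meinshausen, N., Rocha, G. and Yu, B. (2007). A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.* 35.
- Miolane, L. and Montanari, A. (2021). The distribution of the Lasso. *Ann. Statist.* 49.
- Neykov, M., Ning, Y., Liu, J. S. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statist. Sci.* 33.
- Xia, L. and Shojaie, A. (2022). Inference for linear functionals of high-dimensional longitudinal proteomics data using generalized estimating equations. arXiv:2207.11686.
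- Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109.

## Appendix A: Proofs

We condition on $e$, take $N$ large, and write $b,u$ for $\hat\beta,\hat u$. Lemmas A.1–A.4 are proved in Appendix B.

**Lemma A.1 (Non-degeneracy).** *Under A1–A4 there is $C_0$ such that the event*
$$\mathcal G=\{\|X\|\le C_0,\ \ k\ge N/C_0,\ \ C_0^{-1}I\preceq Q,T\preceq C_0I\}$$
*has probability tending to one. A4 follows from A1–A3 if $\delta>1$, if $\lambda\ge\lambda_0(M,\delta)$, or if A5 holds. Under A5, with probability tending to one, $\mathcal G$ holds for all $\lambda\in[\lambda_1,\lambda_2]$ at once.*

For positive $\theta_1,\theta_2,a,d$, define
$$\Theta=\begin{pmatrix}\theta_1&a\\-d&\theta_2\end{pmatrix},\qquad\chi=\begin{pmatrix}\chi_1&-\chi_d\\\chi_a&\chi_2\end{pmatrix},\qquad\theta_1\chi_1=\theta_2\chi_2=\nu_1,\quad a\chi_a=d\chi_d=\nu_2. \tag{A.1}$$
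On $\mathcal G$, the function
$$\tfrac12\operatorname{tr}(T^{-1}\Theta^TQ\Theta)-\operatorname{tr}(T^{-1}\Gamma\Theta)-\nu_1\log(\theta_1\theta_2)-\nu_2\log(ad)$$
is strictly convex and coercive on $(0,\infty)^4$. Its minimizer is the unique solution of
$$\Gamma=\Theta^TQ-T\chi. \tag{A.2}$$
This defines a random parameter $\vartheta=(\Theta,\chi,Q,T)$. Put $\bar\Theta=T^{-1/2}\Theta^TQ^{1/2}$, $\bar\chi=T^{1/2}\chi Q^{-1/2}$ and $\bar\Gamma=T^{-1/2}\Gamma Q^{-1/2}$. Then $\bar\Gamma=\bar\Theta-\bar\chi$, so
$$\|\bar\Theta\|_F^2+\|\bar\chi\|_F^2=\|\bar\Gamma\|_F^2+2\operatorname{tr}(\Theta\chi),\qquad\operatorname{tr}(\Theta\chi)=2\nu_1+2\nu_2. \tag{A.3}$$
Since $\nu_1,\nu_2\ge1/N$, all entries of $\Theta$ and $\chi$ have absolute value in $[c/N,C]$.

**Lemma A.2 (Gaussian Comparison).** *Fix a non-random $\vartheta_0=(\Theta_0,\chi_0,Q_0,T_0)$. Let $g\in\mathbb R^{p\times2}$ and $f\in\mathbb R^{N\times2}$ be centered Gaussian with covariances $\Sigma\otimes T_0$ and $I\otimes Q_0$. For all Borel sets $\mathcal E_1,\mathcal E_2$,*
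$$\mathbb P\big(\mathcal G,\ \|\vartheta-\vartheta_0\|\le N^{-3},\ S-\Sigma H\Theta_0\in\mathcal E_1,\ F+U\chi_0\in\mathcal E_2\big)\le N^C\,\mathbb P(g\in\mathcal E_1)\,\mathbb P\{\operatorname{dist}(f,\mathcal E_2)\le1\}.$$

We use the lemma as follows. Round $\vartheta$ to a non-random grid with $N^C$ points. This moves it by at most $N^{-3}$, and we keep the same symbols. Define $g$ and $f$ from the data by
$$S=\Sigma H\Theta+g,\qquad F=f-U\chi. \tag{A.4}$$
Suppose a property of $g$ or $f$ fails with probability at most $e^{-cN}$ under the Gaussian law, uniformly over the grid and allowing unit perturbations of $f$. By a union bound, it holds for the data outside an exponentially unlikely subset of $\mathcal G$. We call this *transfer*. We write $x\approx y$ if $\mathbb P(\mathcal G,\|x-y\|>\epsilon)$ is exponentially small for every $\epsilon>0$.

The first equation in (A.4), together with (2.1), determines $(b,u,w,z)$ from $g$. Indeed, it is the saddle-point condition of a strongly convex–concave function. Uniqueness can be seen directly: differences of two solutions satisfy
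$$0\le\frac{\Delta z^T\Delta b}{\theta_2}+\frac{\Delta w^T\Delta u}{\theta_1}=-\frac a{\theta_2}\Delta b^T\Sigma\Delta b-\frac d{\theta_1}\Delta u^T\Sigma\Delta u. \tag{A.5}$$

### A.1 Proof of Theorem 2.1

The second equation in (A.4) gives the rows $U_i=(f_i+E_i)\Theta_i$, where
$$\Theta_i=(\omega_i^{-1}I+\chi)^{-1}=\frac{\omega_i}{\det(I+\omega_i\chi)}\begin{pmatrix}1+\omega_i\chi_2&\omega_i\chi_d\\-\omega_i\chi_a&1+\omega_i\chi_1\end{pmatrix}.$$
These matrices are bounded. For Gaussian $f$, both $U^Tf/N$ and $U^TU/N$ concentrate exponentially about their means. For the data, (A.2) gives $U^Tf/N\approx\Theta^TQ$. Since $Q\succeq I/C_0$, transfer yields
$$\Theta\approx\frac1N\sum_i\Theta_i,\qquad T\approx\frac1N\sum_i\Theta_i^T(Q+E_i^TE_i)\Theta_i. \tag{A.6}$$
In particular we may assume $\theta_1,\theta_2\ge c$, so that $\Theta^{-1}$ is bounded.

Substituting (A.6) into $\theta_1\chi_1=\theta_2\chi_2$ gives $\chi_1\approx\chi_2$. By (A.1), the pair $(\chi_1,\chi_a\chi_d)$ then solves (2.2) up to a vanishing error.

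The right sides of (2.2) are, up to a factor of two in the first, the gradient of the strictly convex function $\langle\log D_\omega\rangle$ in $(\log\hat\chi,\log\hat\pi)$. This is the mean map of an exponential family. It is a bijection from $(0,\infty)^2$ onto $\{\nu_1,\nu_2>0,\ \nu_1+\nu_2<1\}$, and it extends injectively to the two axes. The extension is jointly continuous in its argument and in the law of $\omega$. Also $1-\nu_1-\nu_2=\langle(1+\omega\hat\chi)/D_\omega\rangle$ is positive and tends to zero at infinity. By compactness, $(\hat\chi,\hat\pi)\approx(\chi_1,\chi_a\chi_d)$. Hence $\hat\theta\approx\theta_1\approx\theta_2$ and $\hat D\approx\det\Theta$.

Since $\Gamma_{12}=w^Tu/N=\lambda\|u\|_1/N$, the $(1,2)$ entry of (A.2) reads
$$Q_{22}d-T_{11}\nu_2/d=\theta_1Q_{12}-T_{12}\chi_2-\lambda\|u\|_1/N .$$
Given the main sample and $e'$, the statistic $\hat Q_{12}$ has mean $Q_{12}$ and variance $O_p(1/N')$. The positive root is a $Q_{22}^{-1}$-Lipschitz function of the right side, so $\hat d=d+o_p(1)$.

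Let $v=(\theta_2,d)^T/\det\Theta$ be the first column of $\Theta^{-1}$. We have shown $\|\tilde r-Uv\|=o_p(\sqrt N)$. By (A.4), $X^TUv=\Sigma(\beta-b)+gv$. Therefore
$$\|\hat\beta^{\,d}-\beta-\Sigma^{-1}gv\|=o_p(\sqrt N),\qquad\hat\tau^2=v^TTv+o_p(1). \tag{A.7}$$
For Gaussian $g$, the standardized coordinates of $\Sigma^{-1}gv$ are $N(0,1)$, with a correlation matrix of bounded norm. So the average over $J$ of any bounded Lipschitz function of them concentrates exponentially. Transfer and (A.7) prove the first claim.

Next fix $x$ and $\epsilon>0$, and let $J=\{j:\mathbb P(\hat Z_j\le x)>\Phi(x)+\epsilon\}$. Taking expectations in the first claim along subsequences shows $|J|=o(p)$. The same holds for deviations downward. A finite grid of values of $x$ gives the second claim. ∎

### A.2 Proof of Proposition 2.2

When $\Sigma=I$, the row $H_j$ is a Lipschitz, piecewise affine function of $g_j$. From $H_j=(S_j-g_j)\Theta^{-1}$ we get $\|H_j\|\le C(1+\|g_j\|)$. So $g^TH/N$ and $H^TH/N$ concentrate exponentially for Gaussian $g$.

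For the data, $g^TH/N\approx-T\chi$ by (A.2). Stein's identity and transfer give
$$\chi_a\approx\frac1N\sum_j\Big\{\frac{d\,\mathbb P_g(b_ju_j\ne0)}{\det\Theta}+\frac{\mathbb P_g(b_j\ne0,u_j=0)}a\Big\},$$
$$\chi_d\approx\frac1N\sum_j\Big\{\frac{a\,\mathbb P_g(b_ju_j\ne0)}{\det\Theta}+\frac{\mathbb P_g(b_j=0,u_j\ne0)}d\Big\},$$
where $\mathbb P_g$ is the Gaussian law.

By A1, at least half of the $\beta_j$ are bounded by a constant. Fix such a $j$. On $\{0<b_j<1,u_j=0\}$ the map $(b_j,w_j)\mapsto g_j$ has Jacobian $a$ and bounded image, so this event has probability at least $ca$. Likewise $\mathbb P_g(b_j=0,\,0<u_j<1)\ge cd$. It follows that $\chi_a,\chi_d\ge c$, and then (A.6) gives
$$a,d\ge c \tag{A.8}$$
outside an exponentially unlikely subset of $\mathcal G$.

For $j\in J$, the events $\{b_j=0,u_j>0\}$ are therefore independent under $\mathbb P_g$, with probabilities bounded below. Each implies $w_j=\lambda$. Hoeffding's inequality and transfer finish the proof. ∎

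### A.3 Proof of Theorem 3.1

**Lemma A.3.** *The infimum $\mathcal R(\tau)$ is attained at some $s_\tau\in(0,\infty)$, and $\mathbb P(|\bar\beta+\tau Z|>s_\tau\tau)\le\mathcal R(\tau)$.*

**Lemma A.4 (Scalar Domination).** *Let $(\xi_1,\xi_2)$ be a centered non-degenerate Gaussian vector independent of $\bar\beta$, and let $\kappa,\gamma_1,\gamma_2,\alpha>0$. Let $(b,u,z,v)$ solve*
$$b=\bar\beta+\xi_1-\kappa v-\gamma_1z,\quad z\in\partial|b|,\qquad u=\xi_2+\gamma_2z-v,\quad v\in\alpha\,\partial|u|. \tag{A.9}$$
*Put $\tau_\ell^2=\operatorname{Var}(\xi_1-\ell\xi_2)$, $\tau=\tau_0$ and $t=\operatorname{Cov}(\xi_1,\xi_2)/\operatorname{Var}(\xi_2)$. If $\ell$ is the point of $[0,\kappa]$ nearest to $t$, then*
$$\mathbb E(b-\bar\beta-\ell u)^2\ge\tau_\ell^2\,\mathcal R(\tau),$$
*with strict inequality when $\ell=0$.*

*(a)* Let $s_*=s_{\tau_*}$. By Lemma A.3, $\mathbb P(|\bar\beta+\tau_*Z|>s_*\tau_*)\le\mathcal R(\tau_*)<\delta$. So $(s_*,\tau_*)$ solves (3.1) for some $\lambda_*>0$, and (3.2) applies.

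*(b)* Here $\Omega=I$, so all the $\Theta_i$ are equal. By (A.6) and the concentration of $H^TH/N$ in A.2, the parameters satisfy, in the sense of $\approx$,
$$\Theta^{-T}T\Theta^{-1}=Q+\operatorname{diag}(\sigma^2,0),\qquad Q=\delta^{-1}\mathbb E[\bar H^T\bar H]. \tag{A.10}$$
Here $\bar H=(\bar\beta-b,u)$ solves the one-coordinate version of (A.4) and (2.1), with $g\sim N(0,T)$. The exceptional probabilities are exponentially small, so this holds for all $\lambda\in\Lambda_N$ at once.

By (A.8), we may restrict $(\lambda,\Theta,Q,T)$ to a compact set on which $\theta_1,\theta_2,a,d>0$ and $Q,T\succ0$. Both sides of (A.10) are continuous there. Since $Q_{11}=\|\hat\beta-\beta\|^2/N$, compactness reduces (b) to showing that every exact solution has $\sigma^2+Q_{11}>\tau_*^2$.

Take an exact solution. Put $D=\det\Theta$, $(\xi_1,-\xi_2)=g\Theta^{-1}$ and $v=aw/D$. The equation $\bar H=(S-g)\Theta^{-1}$ is then (A.9), with
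$$\kappa=\theta_2/a,\qquad\gamma_1=d/D,\qquad\gamma_2=\theta_1/D,\qquad\alpha=a\lambda/D .$$
Evaluating (A.10) on the vector $(1,\ell)$ gives, for every $\ell$,
$$\tau_\ell^2=\sigma^2+\delta^{-1}\mathbb E(b-\bar\beta-\ell u)^2 .$$
Choose $\ell$ as in Lemma A.4. If $\ell>0$, then $\ell\le t$, so $\tau_\ell<\tau$. If $\ell=0$, the lemma is strict. In both cases
$$1=\frac{\sigma^2}{\tau_\ell^2}+\frac{\mathbb E(b-\bar\beta-\ell u)^2}{\delta\tau_\ell^2}>\frac{\sigma^2}{\tau^2}+\frac{\mathcal R(\tau)}\delta .$$
Thus $\tau>\tau_*$. Since $\tau^2=\sigma^2+Q_{11}$, this proves (b).

*(c)* Combine (A.7) with the $(1,1)$ entry of (A.10). ∎

## Appendix B: Proofs of Important Lemmas

### B.1 Proofs of Lemmas A.3 and A.4

Negating the signal and the noise negates every estimator involved. So all risks depend only on the law of $|\bar\beta|$, and we may take $\bar\beta$ symmetric. Let $\Psi(x)=\mathbb P(\bar\beta+x>0)$. Outside a countable set,
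$$\Psi(x)=\tfrac12+\tfrac12\operatorname{sgn}(x)\Psi_0(|x|),\qquad\Psi_0(x)=\mathbb P(|\bar\beta|<x). \tag{B.1}$$
We use the identity $Z^2-(Z-\psi)^2=2\int_0^\psi(Z-s)\,ds$. If $\psi$ is bounded and $(Z,\psi)$ has a symmetric law, it gives
$$1-\mathbb E(Z-\psi)^2=4\int_0^\infty\mathbb E[(Z-s)\mathbf 1\{\psi>s\}]\,ds. \tag{B.2}$$

**Proof of Lemma A.3.** Put $y=\bar\beta/\tau+Z$. Taking $\psi=\operatorname{clip}(y;s_0)$ in (B.2) gives $1-\mathcal R(\tau,s_0)=4\int_0^{s_0}j(s)\,ds$, where
$$j(s)=\mathbb E[(Z-s)\Psi(\tau(Z-s))]=\frac{e^{-s^2/2}}{\sqrt{2\pi}}\int x\Psi(\tau x)e^{-sx-x^2/2}\,dx .$$
The last integral is strictly decreasing in $s$. It is positive at $s=0$, because $\Psi$ is nondecreasing and not constant. It tends to $-\infty$, because $\Psi$ is positive on a negative interval. So $j$ changes sign exactly once, at some $s_\tau>0$, and
$$1-\mathcal R(\tau)=4\int_0^\infty j(s)_+\,ds. \tag{B.3}$$
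Stein's identity gives $\mathbb E[Z\{Z-\operatorname{clip}(y;s)\}]=\mathbb P(|y|>s)$. Hence
$$\mathcal R(\tau,s)=\mathbb P(|y|>s)-2s\,j(s)+\mathbb E[(\bar\beta/\tau)\,y\,\mathbf 1\{|y|\le s\}].$$
The last term is non-negative, and $j(s_\tau)=0$. ∎

**Proof of Lemma A.4.**

*Step 1: level sets.* Let $Z=(\xi_1-\ell\xi_2)/\tau_\ell$. For $x\in\mathbb R$, define
$$v(x)=\operatorname{clip}(\xi_2+\gamma_2x;\alpha),\quad u(x)=\eta(\xi_2+\gamma_2x;\alpha),\quad\psi(x)=(\kappa-\ell)v(x)+(\gamma_1+\ell\gamma_2)x .$$
The function $\psi$ is an increasing bijection of $\mathbb R$, and $b-\bar\beta-\ell u=\tau_\ell Z-\psi(z)$. By (A.9), $z$ is obtained by clipping to $[-1,1]$ the root of the strictly decreasing function
$$x\mapsto\bar\beta+\xi_1-\kappa v(x)-\gamma_1x=\bar\beta+\tau_\ell Z-\psi(x)+\ell u(x).$$
For $s>0$, set
$$\mu=s\tau_\ell,\qquad z_s=\psi^{-1}(\mu),\qquad u_s=u(z_s),\qquad\zeta_s=\tau_\ell(Z-s)+\ell u_s .$$
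Let $\mathcal A_s=\{\psi(1)>\mu\}$ and $\mathcal A_s'=\{\psi(-1)>\mu\}$. Each has the form $\{\xi_2>x_0\}$ with $x_0\in[-\infty,\infty]$. Then
$$\mathbf 1\{\psi(z)>\mu\}=\mathbf 1_{\mathcal A_s}\mathbf 1\{\bar\beta+\zeta_s>0\}+\mathbf 1_{\mathcal A_s'}\mathbf 1\{\bar\beta+\zeta_s\le0\}.$$

If $\ell=\kappa$, the second term vanishes. Otherwise write $\xi_2=\varrho Z+Z'$ with $Z'$ independent of $Z$. Either $\ell=t$ and $\varrho=0$, or $\ell=0$ and $\varrho\le0$. In both cases the second term is nonincreasing in $Z$ for fixed $(Z',\bar\beta)$, so its product with $Z-s$ has non-positive mean. By (B.2),
$$1-\frac{\mathbb E(b-\bar\beta-\ell u)^2}{\tau_\ell^2}\le4\int_0^\infty J_s\,ds,\qquad J_s=\mathbb E[(Z-s)\mathbf 1_{\mathcal A_s}\Psi(\zeta_s)].$$
By (B.3), it suffices to show $J_s\le\pi(s)j(s)$ for some $\pi(s)\in[0,1]$. The conclusion is strict if $0<\pi(s)<1$ on an interval.

*Step 2: the case $\ell=0$.* Here $\zeta_s=\tau(Z-s)$, and $\mathbb P(\mathcal A_s\mid Z)$ is nonincreasing in $Z$. Let $\pi(s)=\mathbb P(\mathcal A_s\mid Z=s)$. Then $(Z-s)\{\mathbb P(\mathcal A_s\mid Z)-\pi(s)\}\le0$, which gives $J_s\le\pi(s)j(s)$. Also $0<\pi(s)<1$ whenever $|s\tau-\gamma_1|<\kappa\alpha$.

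*Step 3: the case $\ell>0$.* Let $\pi(s)=\mathbb P(\mathcal A_s)$, and assume it is positive. The variable $Z$ is independent of $\mathcal A_s$: either $\ell=t$ and $Z$ is independent of $\xi_2$, or $\ell=\kappa$ and $\mathcal A_s$ is non-random. We claim that
$$\text{given }\mathcal A_s,\qquad|\zeta_s|\le_{st}\tau|Z-s|. \tag{B.4}$$
Granting this, (B.1) and the Hardy–Littlewood rearrangement inequality give
$$\frac{J_s}{\pi(s)}\le-\frac s2+\frac12\mathbb E\big[|Z-s|\Psi_0(|\zeta_s|)\mid\mathcal A_s\big]\le-\frac s2+\frac12\mathbb E\big[|Z-s|\Psi_0(\tau|Z-s|)\big]=j(s).$$

To prove (B.4), eliminate $z_s$ between $\psi(z_s)=\mu$ and $u_s+v(z_s)=\xi_2+\gamma_2z_s$. This gives
$$\ell u_s=\eta(\ell\xi_2+m;\alpha'),\qquad m=\frac{\ell\gamma_2\,\mu}{\gamma_1+\ell\gamma_2}\in[0,\mu],$$
for a constant $\alpha'>0$. Below we use repeatedly that $|Z+x|$ is stochastically increasing in $|x|$.

*Step 4: proof of (B.4) when $\pi(s)=1$.* Write $\xi_1=\xi_0+t\xi_2$ with $\xi_0$ independent of $\xi_2$. Then
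$$\zeta_s=\xi_0+(t-\ell)\xi_2+\eta(\ell\xi_2+m;\alpha')-\mu .$$
The slope in $\xi_2$ lies in $[0,t]$, so $\zeta_s$ is a $\tau$-Lipschitz function of a standard Gaussian vector.

Let $h(x)=(t-\ell)x+\eta(\ell x;\alpha')$. This function is odd, and $|h(x)|\ge(t-\ell)|x|$. Since $0\le m\le\mu$,
$$\xi_0+h(\xi_2)-\mu\le\zeta_s\le\xi_0+h(\xi_2).$$
The upper bound gives $\mathbb P(\zeta_s>0)\le\frac12$. The lower bound gives
$$\mathbb P(\zeta_s>0)\ge\tfrac12\mathbb P(|\xi_0+h(\xi_2)|>\mu)\ge\tfrac12\mathbb P(|\xi_0+(t-\ell)\xi_2|>\mu)=\Phi(-s).$$
By Gaussian isoperimetry, $\zeta_s$ has the law of an increasing $\tau$-Lipschitz function of $Z$. The two bounds show that this function vanishes at some $s_0\in[0,s]$. Hence $|\zeta_s|\le_{st}\tau|Z-s_0|\le_{st}\tau|Z-s|$.

*Step 5: proof of (B.4) when $0<\pi(s)<1$.* Now $\ell=t<\kappa$, and $\mathcal A_s=\{\xi_2>x_0\}$ with $|x_0+\gamma_2|\le\alpha$. At $\xi_2=x_0$ we have $z_s=1$, and so $u_s=0$.

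Thus, given $\mathcal A_s$, the law of $\ell u_s$ is a mixture of a point mass at zero and the law of a variable $V$. Here $V$ is $N(m',\varsigma^2)$ conditioned to be positive, with $m'=m-\alpha'\le\mu$ and $\varsigma^2=\tau^2-\tau_\ell^2$, and $V$ is independent of $Z$. The point mass gives $|\zeta_s|=\tau_\ell|Z-s|$, which satisfies (B.4). It remains to treat $|\tau_\ell Z+V-\mu|$.

Suppose $m'\ge0$, and let $\nu=\mu-m'\in[0,\mu]$. The density of $|V-\mu|$ divided by that of $|N(\nu,\varsigma^2)|$ is proportional to
$$\mathbf 1\{x<\mu\}+\frac{\mathbf 1\{x\ge\mu\}}{1+e^{2\nu x/\varsigma^2}},$$
which is nonincreasing. So $|V-\mu|\le_{st}|N(\nu,\varsigma^2)|$. Since $\nu\le s\tau$,
$$|\tau_\ell Z+V-\mu|\le_{st}|\tau Z-\nu|\le_{st}\tau|Z-s| .$$

Suppose $m'<0$, and let $\tilde V$ be $V$ times an independent random sign. Then $|V-\mu|\le|\tilde V-\mu|$. The density of $\tilde V$ is proportional to $e^{-x^2/(2\varsigma^2)}e^{-|m'||x|/\varsigma^2}$, and the second factor is a mixture of centered Gaussian kernels. So $\tilde V$ is a mixture of centered normal laws with variances at most $\varsigma^2$. Therefore $|\tau_\ell Z+V-\mu|$ is stochastically below a mixture of the laws of $\tau'|Z-\mu/\tau'|$ with $\tau_\ell\le\tau'\le\tau$. Each of these is stochastically below $\tau|Z-s|$, because $\mu/\tau'\le s$. ∎

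### B.2 The Expected Determinant

Fix $A,B$ with $8\le k\le N$, and define
$$P(\Theta)=\det\begin{pmatrix}a\Sigma_{AA}&-\theta_2\Sigma_{AB}\\\theta_1\Sigma_{BA}&d\Sigma_{BB}\end{pmatrix}=\det\Sigma_{AA}\det\Sigma_{BB}\prod_{j\le k}(ad+\theta_1\theta_2\rho_j^2),$$
$$L(\chi)=\prod_{i\le N}\det(I+\omega_i\chi)=\prod_{i\le N}\{(1+\omega_i\chi_1)(1+\omega_i\chi_2)+\omega_i^2\chi_a\chi_d\}.$$
Both polynomials have non-negative coefficients. The coefficient of $(\chi_a\chi_d)^t(\chi_1\chi_2)^m$ in $L$ is $L_{t,m}$.

**Lemma B.1.** *For non-random $H,U$ of rank two, and any $\Theta,\chi$ satisfying (A.1),*
$$\mathbb E\big[\det(G)^2\mathbf 1\{\|X\|\le C_0\}\mid XH,X^TU\big]\le N^Ce^{-N\operatorname{tr}(\Theta\chi)}P(\Theta)L(\chi).$$

*Proof.* Put
$$\mathcal D_t=N^{-2k}\det\Sigma_{AA}\det\Sigma_{BB}\;t!^2(k-t)!^2\,\mathsf e_{k-t}(\rho^2)L_{t,k-t}.$$

*The unconditional moment.* In canonical coordinates,
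$$\det(G)^2=N^{-2k}\det\Sigma_{AA}\det\Sigma_{BB}\det(\tilde Z^T\Omega Z)^2 .$$
Here $Z,\tilde Z$ are $N\times k$ standard Gaussian matrices, and the pairs $(Z_{ij},\tilde Z_{ij})$ are independent with correlation $\rho_j$. By Cauchy–Binet, with subscripts selecting rows,
$$\mathbb E\det(\tilde Z^T\Omega Z)^2=\sum_{|I|=|I'|=k}\ \prod_{i\in I}\omega_i\prod_{i\in I'}\omega_i\ \mathbb E[\det Z_I\det\tilde Z_I\det Z_{I'}\det\tilde Z_{I'}].$$
Expand the four determinants over bijections $\pi_1,\dots,\pi_4$ from columns to rows, and apply Wick's formula. Each column $j$ chooses a pairing $12|34$, $13|24$ or $14|23$, with weight $\rho_j^2$, $1$ or $\rho_j^2$. Paired bijections must agree at $j$.

Suppose $k-t$, $h$ and $t-h$ columns make the three choices. Each bijection hits a row at most once. So $h$ rows carry both $13$ and $24$, and $t-h$ rows carry both $14$ and $23$. Among the other rows, $k-t$ carry $12$ and $k-t$ carry $34$.

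Given these sets, a term is specified by six bijections, one for each pair. Each enters two of the $\pi$'s, so the sign does not depend on them. The sign is positive, since they can be chosen with $\pi_1=\pi_2$ and $\pi_3=\pi_4$. The contribution of $(t,h)$ is therefore
$$\{(k-t)!\,h!\,(t-h)!\}^2\binom{k-h}{t-h}\mathsf e_{k-h}(\rho^2)\binom thL_{t,k-t}=t!^2(k-t)!^2L_{t,k-t}\binom kt\frac{\mathsf e_{k-h}(\rho^2)}{\binom kh}.$$
Because $\rho_j\le1$, the ratio $\mathsf e_m(\rho^2)/\binom km$ is nonincreasing in $m$. Hence
$$\mathbb E\det(G)^2\le(k+1)^2\max_t\mathcal D_t. \tag{B.5}$$

*Conditioning.* Resample the components of $X$ that are fixed by $(XH,X^TU)$. This gives a copy $X^*$ of $X$, independent of $(XH,X^TU)$, with $\operatorname{rank}(X-X^*)\le4$. The corresponding $G^*$ satisfies $\operatorname{rank}(G-G^*)\le8$. By interlacing of singular values, on $\{\|X\|\le C_0\}$,
$$\det(G)^2\le C\prod_{i\le k-8}\sigma_i(G^*)^2\le C\sum_{A',B'}\det(G^*_{B'A'})^2 .$$
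The sum is over the at most $N^{16}$ pairs of subsets $A'\subset A$, $B'\subset B$ of size $k-8$.

Apply (B.5) to each pair. Its term of index $t$ is at most $N^C\mathcal D_{t+8}$, for the following three reasons, where $m=k-8-t$.

- The determinants of the blocks of $\Sigma$ change by bounded factors.
- Ordered canonical correlations decrease on passing to subsets, so $\mathsf e_m(\rho^2)$ decreases.
- If $|J|\ge m\ge1$, then $m\,\mathsf e_m(\omega_J)\ge\mathsf e_{m-1}(\omega_J)/M$, so $\mathsf e_m(\omega_{J\cup\{i\}})\le CN\mathsf e_m(\omega_J)$. It follows that $L_{t,m}\le N^CL_{t+8,m}$.

The conditional expectation is thus at most $N^C\mathcal D_{\hat t}$.

*Comparison with the polynomials.* Take $t=\hat t$. Stirling's formula gives
$$N^{-2k}t!^2(k-t)!^2\le N^C\nu_2^{2t}\nu_1^{2(k-t)}e^{-2N(\nu_1+\nu_2)}.$$
By (A.1), $\nu_2^{2t}\nu_1^{2(k-t)}=(ad)^t(\theta_1\theta_2)^{k-t}\cdot(\chi_a\chi_d)^t(\chi_1\chi_2)^{k-t}$. So $\mathcal D_{\hat t}$ is at most $N^Ce^{-N\operatorname{tr}(\Theta\chi)}$ times one term of $P(\Theta)$ times one term of $L(\chi)$. ∎

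### B.3 Proof of Lemma A.2

*Step 1: one basis.* Fix $A$, $B$ and the signs of $z_A$ and $w_B$. Use the coordinates $x=(b_A,u_B,w_{B^c},z_{A^c})\in\mathbb R^{2p}$, which determine $H$ and $S$. Conditions (2.1) confine $x$ to a polyhedron, which we call the cell of the basis. With $F=\Omega^{-1}U-E$, the basic solution is the zero of the affine map
$$\Xi(x,U)=(XH-F,\ X^TU-S),\qquad|\det\Xi'|=\det(\Omega)^{-2}\det(G)^2 .$$
Put $\Gamma_1(U)=U^TF/N$ and $\Gamma_2(x)=S^TH/N$.

Consider the points $(x,U)$ with $x$ in the cell and $\Gamma_1=\Gamma_2$, at which the conditions of the lemma on $k,Q,T,\vartheta,\mathcal E_1,\mathcal E_2$ hold. Let $\mathcal K$ be a compact set of such points, and $\mathcal K^\varsigma$ its $\varsigma$-neighbourhood. Let $p_{\mathcal K}$ be the probability that $G$ is invertible, $\|X\|\le C_0$, and the zero of $\Xi$ lies in $\mathcal K$. By inner regularity, it suffices to bound $p_{\mathcal K}$ uniformly in $\mathcal K$.

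Let $\phi_Q$ and $\phi_T$ be the $N(0,I\otimes Q)$ and $N(0,\Sigma\otimes T)$ densities. Let $\varphi_\epsilon$ be their product density with both covariances multiplied by $\epsilon^2$. The substitution $\Xi=\epsilon\zeta$ and Fatou's lemma give
$$p_{\mathcal K}\le\liminf_{\epsilon\to0}\int_{\mathcal K^\varsigma}\mathbb E\big[\varphi_\epsilon(\Xi)\,|\det\Xi'|\,\mathbf 1\{\|X\|\le C_0\}\big]\,dx\,dU. \tag{B.6}$$

*Step 2: the density.* For fixed $(x,U)$, the matrices $XHQ^{-1/2}$ and $\Sigma^{-1/2}X^TUT^{-1/2}$ are standard Gaussian. In suitable orthonormal bases they share one $2\times2$ block and are otherwise independent. At the point $(F,S)$, the two values of this block are $\sqrt N\,T^{-1/2}\Gamma_iQ^{-1/2}$ for $i=1,2$. Hence, for $\varsigma$ and $\epsilon$ small enough, on $\mathcal K^\varsigma$,
$$\mathbb E\varphi_\epsilon(\Xi)\le C\,\phi_Q(F)\phi_T(S)\,e^{N\|\bar\Gamma\|_F^2/2}\,\mathsf k_\epsilon(\Gamma_1-\Gamma_2).$$
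Here $\bar\Gamma$ is formed from $\Gamma_2$, and $\mathsf k_\epsilon$ is a probability density on $\mathbb R^{2\times2}$ that does not depend on $(x,U)$. The exponential factor removes the second copy of the shared block.

On $\mathcal K$, expanding the squares and using (A.2) and (A.3) gives the identity
$$\phi_Q(F+U\chi)\,\phi_T(S-\Sigma H\Theta)=\phi_Q(F)\phi_T(S)\exp\{N\|\bar\Gamma\|_F^2/2-N\operatorname{tr}(\Theta\chi)\}.$$
The factor $e^{-N\operatorname{tr}(\Theta\chi)}$ is exactly the one supplied by Lemma B.1. Replacing $\vartheta$ by $\vartheta_0$ changes $P$, $L$ and the two densities by bounded factors, because the entries of $\Theta$ and $\chi$ are at least $c/N$ in absolute value.

Write $f=F+U\chi_0$ and $g=S-\Sigma H\Theta_0$. By continuity, for small $\varsigma$ the integrand in (B.6) is at most
$$N^C\cdot P(\Theta_0)\phi_{T_0}(g)\cdot\det(\Omega)^{-2}L(\chi_0)\phi_{Q_0}(f)\cdot\mathsf k_\epsilon(\Gamma_1-\Gamma_2). \tag{B.7}$$

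*Step 3: removing the kernel.* We construct a random matrix $\Delta$ with $\|\Delta\|\le CN^{-2}$ such that $\Gamma_1(U+\Delta)$ has density at most $N^C$ for every $U$.

Choose an orthogonal $O'$ that sends $\Omega^{1/2}e$ to $(\varrho,0,\dots,0)^T$, where $\varrho\ge1$ by A3. With $\tilde U=O'\Omega^{-1/2}U$,
$$N\Gamma_1=\tilde U^T\tilde U-\varrho\,\tilde U_{1\cdot}^T\,(1,0).$$
Add independent uniform variables on $[0,N^{-2}]$ to $\tilde U_{12}$ and to the six entries in rows $2$ to $4$. The first makes the antisymmetric part of $\Gamma_1$ uniform on an interval of length at least $cN^{-3}$. Given it, the symmetric part of $N\Gamma_1$ is a constant plus the Gram matrix of a $3\times2$ matrix with density at most $N^{12}$. The Gram map sends Lebesgue measure on $\mathbb R^{3\times2}$ to a constant multiple of Lebesgue measure on the positive definite cone, since the Wishart exponent $(3-2-1)/2$ is zero. So $\Delta$ has the required property.

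In the integral of (B.7) over $U$, translate $U$ by $\Delta$ and average over $\Delta$. The density $\phi_{Q_0}(f)$ changes by a bounded factor, $f$ stays within distance one of $\mathcal E_2$, and the averaged kernel is at most $N^C$. The map $U\mapsto f$ has Jacobian $\det(\Omega)^{-2}L(\chi_0)$, and $x\mapsto g$ has Jacobian $P(\Theta_0)$. Letting $\epsilon\to0$ and then $\varsigma\to0$ gives
$$p_{\mathcal K}\le N^C\,\mathbb P(g\in\mathcal E_1\cap\mathcal C)\,\mathbb P\{\operatorname{dist}(f,\mathcal E_2)\le1\},$$
where $\mathcal C$ is the image of the cell under $x\mapsto g$.

*Step 4: summing over bases.* By (A.5), $g$ determines $(b,u,w,z)$, and an interior point of a cell determines its basis. So the sets $\mathcal C$ of different bases overlap only in null sets. Summing over all bases proves the lemma. ∎

### B.4 Proof of Lemma A.1

All constants below are uniform for $\lambda$ in a compact subset of $(0,\infty)$.

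*Upper bounds.* With probability $1-e^{-cN}$, we have $\|X\|\le C$, and $\|Xv\|\ge c\|v\|$ for all $cN$-sparse $v$. Splitting off the $cN$ largest entries of a vector then gives
$$\|v\|\le C(\|Xv\|+\|v\|_1/\sqrt N)\quad\text{for all }v. \tag{B.8}$$
Write $\|v\|_\Omega^2=v^T\Omega v$. Let $b^0$ minimize $\|Y-Xb'\|_\Omega^2+\lambda\|b'\|_1$ over $b'$. Then $\lambda\|b^0\|_1\le\|Y\|_\Omega^2$ and $\|X^T\Omega(Y-Xb^0)\|_\infty\le\lambda/2$.

The Lagrangian $\|b'\|_1+u^TX^T\Omega(Y-Xb')-\lambda\|u\|_1$ is minimized at $b'=b$, with value $\|b\|_1$. Comparing with $b^0$ gives
$$\|b\|_1+\tfrac\lambda2\|u\|_1\le\|Y\|_\Omega^2/\lambda .$$
Also $\|Xu\|_\Omega^2=u^Tz\le\|u\|_1$, and
$$\|Xb\|_\Omega^2=Y^T\Omega Xb-b^Tw\le\|Y\|_\Omega\|Xb\|_\Omega+\|Y\|_\Omega^2 .$$
With (B.8), this bounds $\|b\|,\|u\|,\|r\|,\|q\|$ by $C\sqrt N$. The bound on $\|r\|$ does not depend on $\lambda$.

*Two Gaussian facts.*

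(i) Let $\xi\in\mathbb R^p$ be Gaussian with any mean and with covariance of norm at most $C$ and trace at least $cp$. For fixed $C'$, $\operatorname{dist}(\xi,[-C',C']^p)\ge c'\sqrt N$ with probability $1-e^{-c'N}$. Anderson's inequality reduces this to mean zero. The expected squared distance is then of order $p$, and Gaussian concentration applies.

(ii) For small $\epsilon$, with probability $1-e^{-cN}$, every $\epsilon N$-sparse $v$ has $\|Y-Xv\|\ge\|e\|/2$. Indeed, $\operatorname{span}(X\beta,X_A)$ is a uniformly distributed subspace of dimension at most $|A|+1$, and a union bound over $A$ applies.

*The size of the basis.* Fix $A$ with $|A|\le\epsilon N$, and condition on $(X\beta,X_A)$. If $b$ is supported on $A$, then $r\in\operatorname{span}(\Omega Y,\Omega X_A)$, and $c\sqrt N\le\|r\|\le C\sqrt N$ by (ii).

For each fixed such $r$, the vector $X^Tr$ is conditionally Gaussian and satisfies the hypotheses of (i). A sufficiently fine net of these $r$ has $C^{\epsilon N+1}$ points. For small $\epsilon$, a union bound over the net and over $A$ contradicts $\|X^Tr\|_\infty\le\lambda$. So $k\ge\epsilon N$. Since $\|z\|^2\ge k$, we get $\|q\|,\|u\|\ge c\sqrt N$.

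*The Gram matrices.* The $\ell$ minimizing $\|\beta-b-\ell u\|$ is now bounded, and
$$X^T\Omega X(\beta-b-\ell u)=(w-\ell z)-X^T\Omega e .$$
The vector $w-\ell z$ has bounded entries. Applying (i) to $X^T\Omega e$ gives $\|\beta-b-\ell u\|\ge c\sqrt N$, so $Q\succeq cI$. A4 says that $\min_\ell\|r-\ell q\|\ge c\sqrt N$, so $T\succeq cI$.

*Verification of A4.* If $\delta>1$, the least squares residual has squared norm of order $N$, which gives A4. Next, $\lambda^2k\le\|w\|^2\le CN$ with $C$ free of $\lambda$. For large $\lambda$ the vector $b+\ell u$ is therefore $\epsilon N$-sparse, and (ii) gives A4.

Finally assume A5, and suppose $\|r-\ell q\|\le\epsilon\sqrt N$ for some $\ell$ and some $\lambda\in[\lambda_1,\lambda_2]$. Then $\|w-\ell z\|\le C\epsilon\sqrt N$. Restricting this to $A$ and to $B$ shows $\big||\ell|-\lambda\big|\le C\epsilon$. Since $r^Tq=\lambda\|u\|_1\ge0$, we have $\ell>0$ for small $\epsilon$. Thus $\|r-\lambda q\|\le C\epsilon\sqrt N$.

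For $\lambda'\in\{\lambda_1/2,\lambda_1\}$, put $b'=b+(\lambda-\lambda')u$. The vector $\lambda'q$ is dual feasible for the Lasso at $\lambda'$. Its duality gap with $b'$ is
$$\tfrac12\|r-\lambda q\|^2+\lambda'(\|b'\|_1-z^Tb')\le C\epsilon^2N+\lambda'(\lambda-\lambda')\,u^T(w/\lambda-z)\le C\epsilon N .$$
The Lasso dual is strongly concave and is maximized by the Lasso residual. Hence $\|Y-X\hat\beta^L(\lambda')-\lambda'q\|^2\le C\epsilon N$. So the two values of $\|Y-X\hat\beta^L(\lambda')\|/(\lambda'\sqrt N)$ differ by at most $C\sqrt\epsilon$.

By (3.2), these values converge to the corresponding values of $1/s$. Those are distinct, because $s$ determines $\tau$, and hence $\lambda'$, in (3.1) (Bayati and Montanari, 2012, Proposition 1.3). For small fixed $\epsilon$, the supposed event therefore has probability tending to zero. ∎
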